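# Partially Observable RL with C-Stability: A Necessary and Sufficient Condition for Sample-Efficient Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning (RL) under partial observability needs exponentially many episodes in the worst case, even with two latent states. The general conditions known to avoid this, such as the B-stability of Chen, Bai and Mei, require a known set of tests to expose the hidden state. They are sufficient but not necessary, so they leave open what separates learnable classes from hard ones.

We answer this question for classes of low-rank processes with unknown terminal rewards. A class is *C-stable* if models that produce nearly the same observations can all be explored by one policy. Under an explorability assumption, which the standard hard instances also satisfy, we prove that a class is learnable with polynomially many episodes **if and only if** its C-stability parameter is polynomial. Without explorability, a local version of the condition characterizes corruption-robust learning up to a power $O(\log H)$, where $H$ is the horizon, and this power is unavoidable. Finally, polynomial learnability is undecidable for classes generated by finitely many transition kernels, so no exact condition can be checked mechanically.

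## 1 Introduction

The standard hard instance for partially observable RL is the combination lock. One action sequence leads to a reward, and the observations give no sign of progress (Krishnamurthy et al., 2016). Positive results exclude locks by assuming that the hidden state can be inferred from a few observations. Chen, Bai and Mei (2022) unified many such assumptions under *B-stability*, a condition on Predictive State Representations (PSRs) with known core tests.

B-stability does not mark the boundary of tractability. With short tests, it requires everything that matters for the future to be visible within a few steps, which excludes long-term memory. Some classes with no known tests are learnable by separate arguments (Kwon et al., 2024). Lower bounds, meanwhile, have been proved for specially constructed classes, and do not explain why an arbitrary class is hard.

This paper gives a condition that is both necessary and sufficient. Suppose the learner is handed the law of the observations. Many hidden mechanisms may be consistent with that law, and an unknown reward may sit anywhere in any of them. The learner then needs one policy that covers all these mechanisms. We show that this requirement is the only one: it also suffices for learning the law of the observations in the first place.

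| Model class | Lower bound for every such class | Upper bound |
|---|---|---|
| B-stable (Chen et al., 2022) | – | $\tilde O(dAU_AH^2\Lambda_{\sf B}^2\log\mathcal N/\varepsilon^2)$ episodes |
| Any $\sigma$-explorable class | $N(\sigma/3)\ge\Lambda_{\sf C}/2$ | $N(\varepsilon)\le\mathrm{poly}(d,A,H,\Lambda_{\sf C})\log\mathcal N/(\sigma\varepsilon)^2$ |
| Any class | $\Gamma\ge\Lambda_{\sf loc}$ | $\Gamma\le A\,(2d\Lambda_{\sf loc})^{O(\log H)}$ |

**Table 1.** $N$ is the minimax sample complexity and $\Gamma$ is the optimal error per unit of corruption. The rank is at most $d$. Definitions are in Sections 2 and 3.

Our contributions are as follows.

- We define *C-stability*, for "common cover" (Section 3). It includes B-stable classes with short tests, and also classes that combine hard exploration with long-term memory.
- Our main result is that C-stability determines the sample complexity of every explorable class up to a polynomial (Theorem 8). The algorithm is given no tests and no exploratory policy.
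- For arbitrary low-rank classes, we characterize corruption-robust learning up to a quasi-polynomial (Theorem 9).
- We show that explorability cannot be dropped from the polynomial characterization (Theorem 10), and that no exact condition is decidable (Theorem 11).

### 1.1 Related work

**Learning POMDPs and PSRs.** Polynomial sample complexity is known for revealing and decodable Partially Observable Markov Decision Processes (POMDPs) (Jin et al., 2020; Liu et al., 2022; Efroni et al., 2022). It is also known for regular, well-conditioned and B-stable PSRs (Zhan et al., 2022; Liu et al., 2023; Chen et al., 2022). Chen et al. (2023) prove lower bounds for the revealing class. For B-stable classes, the existing upper bounds are sharper than ours and need no explorability. Kwon et al. (2024) learn latent MDPs by concatenating pieces of policies, a device we also use.

**Coverage.** Coverability is sufficient for online learning of fully observed problems under Bellman completeness (Xie et al., 2022). It is not sufficient here, since each individual lock is covered by a mixture of two policies. Zhang and Jiang (2025) study off-policy evaluation under belief coverage together with a revealing condition.

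**General characterizations.** The Decision-Estimation Coefficient (Foster et al., 2021, 2023) bounds the complexity of any interactive problem from both sides, as the extended teaching dimension does for query learning (Hegedűs, 1995). These quantities ask how well the learner can test against reference models that may lie outside the class. They do not say which property of a hidden system makes this possible. Our condition concerns only coverage, and compares members of the class with each other.

**Techniques.** Angluin (1981) showed that distinguishing tests for a deterministic automaton can be found from words that reach all its states. Liu and Moitra (2024) learn low-rank sequence models from conditional queries, which are unavailable here. We borrow barycentric spanners (Awerbuch and Kleinberg, 2008), maximal-volume approximation (Goreinov and Tyrtyshnikov, 2001), query by committee (Seung et al., 1992), and antisymmetric total variation tests (Baraud, 2021). Our dyadic recursion resembles Savostyanov's (2014) analysis of tensor cross interpolation.

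## 2 Preliminaries

**Processes and policies.** The horizon is $H\ge2$. There are $A$ actions and finitely many observations. A history is $\tau_h=(o_1,a_1,\dots,o_h,a_h)$. A process $P$ and a policy $\pi$ are identified with their weights
$$P(\tau_h)=\prod_{j\le h}P(o_j\mid\tau_{j-1}),\qquad \pi(\tau_h)=\prod_{j\le h}\pi(a_j\mid\tau_{j-1},o_j).$$
Both kinds of weights form compact convex sets. A history is *reachable* if $P(\tau_h)>0$. The policy $\mu\circ\pi$ follows $\mu$ and then $\pi$, and $\mathrm{Unif}$ plays uniform actions.

For a linear combination $X$ of processes and a policy $\pi$ on the first $h$ steps, let
$$\|X\|_\pi=\sum_{\tau_h}\pi(\tau_h)|X(\tau_h)|,\qquad \|X\|_\Pi=\max_\pi\|X\|_\pi .$$
The quantity $\|X\|_\pi$ is linear in $\pi$, and can only grow when $\pi$ is extended to more steps.

**Probes and tests.** A *probe* at step $h$ is a function $u(\tau_h)$ with $|u|\le\pi$ for some policy $\pi$. A *test* at step $h$ is a function $v(\omega)$ of the remaining trajectory $\omega=(o_{h+1},\dots,a_H)$, with $|v|\le\rho$ for some policy $\rho$ that sees only those steps. Thus a test is a continuation policy together with a statistic bounded by one. Probes and tests form compact, convex, symmetric sets. We write
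$$X(\tau,v)=\sum_\omega X(\tau\omega)v(\omega),\qquad X(u,v)=\sum_\tau u(\tau)X(\tau,v),\qquad \|X(\cdot,v)\|_\pi=\sum_\tau\pi(\tau)|X(\tau,v)|.$$

### 2.1 Low-rank models with unknown rewards

**Definition 1 (Model).** A *model* $\theta$ of dimension $d$ is a process $P_\theta$ together with reward families $\mathcal F_0^\theta,\dots,\mathcal F_H^\theta$ with the following properties.

1. $\mathcal F_h^\theta$ is a compact, convex, symmetric set of functions from reachable histories $\tau_h$ to $[-1,1]$. It contains the constant $1$ and spans at most $d$ dimensions.
2. For any actions $a_o$ and functions $f_o\in\mathcal F_{h+1}^\theta$, the backup $\tau_h\mapsto\sum_oP_\theta(o\mid\tau_h)f_o(\tau_h,o,a_o)$ lies in $\mathcal F_h^\theta$.

By backward induction and convexity, every test $v$ at step $h$ satisfies
$$P_\theta(\tau_h,v)=P_\theta(\tau_h)f(\tau_h)\quad\text{for some }f\in\mathcal F_h^\theta.\tag{1}$$
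In particular, each matrix $[P_\theta(\tau_h\omega)]_{\tau_h,\omega}$ has rank at most $d$. There are two main examples.

- **Latent rewards.** For a POMDP with $S$ states, take the functions $\mathbb E_\theta[y(s_h,a_h)\mid\tau_h]$ with $\|y\|_\infty\le1$, and the constants at $h=0$. Here $d=SA$.
- **Test rewards.** For a PSR of rank $d$, take exactly the functions that arise in (1).

We write $\|f\|_\theta=\max_\pi\mathbb E_\theta^\pi|f|$.

**Definition 2 (Explorability).** A class is *$\sigma$-explorable*, for $\sigma\in(0,1]$, if for all $\theta$ and $h$, every $f\in\operatorname{span}\mathcal F_h^\theta$ with $\|f\|_\theta\le\sigma$ belongs to $\mathcal F_h^\theta$.

This says that each direction is either never reached, or reached with strength $\sigma$ by *some unknown* policy. It parallels the explorability assumption for linear MDPs (Zanette et al., 2020). For latent rewards, when the state is a function of the history, it holds if every reachable state can be reached with probability at least $\sigma$.

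**Learning goal.** Fix a known class $\Theta$ of models of dimension $d$. In the *task at step $h$*, both $\theta\in\Theta$ and $f\in\mathcal F_h^\theta$ are unknown. In each episode the learner plays $h$ steps and guesses a sign. It then sees $Y\in\{\pm1\}$ with conditional mean $f(\tau_h)$, and earns $1$ if the guess was right. For latent rewards, this is ordinary POMDP learning with an unknown terminal reward.

Let $N(\varepsilon)$ be the least $T$ such that, for each $h\in[H]$, some algorithm using $T$ episodes returns an $\varepsilon$-optimal policy with probability at least $3/4$ on every instance. Some richness of rewards is needed for any converse, since every class is learnable when the reward is zero.

Let $\mathcal N(r)$ be the maximum over $h$ of the size of a smallest set of instances whose episode laws form an $r$-net in $\|\cdot\|_\Pi$. Put $L=1+\log\mathcal N(1/T)$. For finite classes, $L\le1+\log|\Theta|+d\log(3T)$. For POMDPs with $O$ observations, rounding the parameters gives $L=\tilde O(H(S^2A+SO))$.

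We also allow *corruption*. An adversary who sees the policy and the episode may replace the episode. We write $\kappa$ for the expected fraction of replaced episodes. The quantity $N(\varepsilon)$ refers to $\kappa=0$.

## 3 Model classes with C-stability

### 3.1 The C-stability condition

A *window* $I=(\mu,i,h)$ consists of steps $0\le i<h\le H$ and a policy $\mu$ on the first $i$ steps. Let $\Pi_I$ be the set of policies on the first $h$ steps that begin with $\mu$. A *prefix window* has $i=0$, so it leaves the policy unrestricted. The observable distance on $I$ is
$$D_I(P,P')=\max_{\pi\in\Pi_I}\|P-P'\|_\pi .$$

**Definition 3 (C-stability).** Let $\Lambda_I$ be the least $\Lambda\ge1$ such that every $\theta_0\in\Theta$ has a *covering policy* $\pi_0\in\Pi_I$ with
$$\max_{\pi\in\Pi_I}\mathbb E_\theta^\pi|f|\ \le\ \Lambda\Big(\mathbb E_\theta^{\pi_0}|f|+D_I(P_\theta,P_{\theta_0})\Big)\qquad\text{for all }\theta\in\Theta,\ f\in\mathcal F_h^\theta.\tag{2}$$
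The *C-stability parameter* $\Lambda_{\sf C}$ is the maximum of $\Lambda_I$ over prefix windows. The *local* parameter $\Lambda_{\sf loc}$ is the supremum over all windows.

In words, $\pi_0$ finds every reward that can be found, in every model that looks like $\theta_0$. The least constant exists by compactness of $\Pi_I$, and is at most $A^H$.

The minimax theorem gives a dual form. For $\Lambda\ge1$, we have $\Lambda_I>\Lambda$ exactly when some $\theta_0$ and some finitely supported distribution over instances $(\theta,f)$ satisfy
$$\mathbb E_{(\theta,f)}\max_\pi\mathbb E_\theta^\pi|f|\ >\ \Lambda\Big(\max_\pi\mathbb E_{(\theta,f)}\mathbb E_\theta^\pi|f|+\mathbb E_{(\theta,f)}D_I(P_\theta,P_{\theta_0})\Big).\tag{3}$$
Such a distribution is a generalized combination lock. Its models look alike and each has a rewarding policy, but no single policy is rewarding on average.

**Example 4 (Combination lock).** Take a good state, an absorbing bad state, and blank observations. The state stays good only while the actions match a password. All observable distances vanish, and any policy matches some password with probability at most $A^{-(H-1)}$. So $\Lambda_{\sf C}\ge A^{H-1}$ for latent rewards. This class is $1$-explorable, so explorability alone does not make learning easy. ◊

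### 3.2 Relation with known sample-efficient subclasses

The following criterion applies to both kinds of rewards. For latent rewards, let the state $b(\tau_j)$ be the conditional law of $s_{j+1}$, with norm $|x|=\|x\|_1$. For test rewards, let $b(\tau_j)=P_\theta(\cdot\mid\tau_j)$, with norm $|x|=\|x\|_\Pi$. A state vector $x$ determines a signed law of the future. Let $|x|_m$ be the $\Pi$-norm of that law on the next $m$ steps.

**Proposition 5.** Let $M\ge1$. Suppose that for every $\theta$ and $m\le j\le H-m$ there is a linear map $F$ on state vectors such that:

1. $|Fx|\le M|x|_m$ for all $x$;
2. for every reachable $\tau_j$ and every policy $\mu$ on the first $j-m$ steps, $b(\tau_j)-Fb(\tau_j)=\mathbb E_\theta^{\mu\circ\mathrm{Unif}}[g(\tau_j')b(\tau_j')]$ for some $g$ with $|g|\le M$.

Then $\Lambda_{\sf C}\le\Lambda_{\sf loc}\le\max\{A^{2m},6dMA^m\}$.

**Example 6 (B-stable PSRs).** Consider $\Lambda_{\sf B}$-stable PSRs whose core tests last at most $m$ steps and use $U_A$ action sequences. These include the revealing, future-sufficient and decodable POMDPs of Chen et al. (2022). If $q$ is the vector of core-test predictions of $x$, then B-stability gives $|x|\le\Lambda_{\sf B}\|q\|_1\le\Lambda_{\sf B}U_A|x|_m$. Proposition 5 therefore applies to test rewards, with $F$ the identity and $M=\Lambda_{\sf B}U_A$. ◊

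**Example 7 (Hard exploration with long memory).** Let the latent state be $s=(x,z)$ with $x\in\mathcal X$, and allow $o_h$ to be drawn jointly with $s_h$. The observation always shows $x_h$. Given any past and any $x_h$, and for each value $z$, with probability at least $\gamma$ the observation truthfully announces that $z_h=z$. The dynamics are otherwise arbitrary.

Then $\Lambda_{\sf loc}\le|\mathcal X|A/\gamma$ for latent rewards. If every reachable $x_h$ can be reached with probability $p$, the class is $p\gamma$-explorable.

Announcements may occur only when $z$ is overwritten, in which case they say nothing about its earlier value. With overwriting at rate $1/H$, a hidden bit can survive the whole episode while being invisible to all short tests. At the same time, the $x$-component can contain an unknown chain that no fixed policy explores. ◊

Proofs for this section are in Appendix B.

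## 4 Learning C-stable classes

### 4.1 Algorithm

The algorithm keeps a distribution over a $1/T$-net $\Theta_0\subseteq\Theta$. In half of the episodes it plays a policy on which the models disagree most. In the other half it joins covering policies to tests extracted from the average model. It is not computationally efficient.

> **Algorithm 1.**
> **Input:** the net $\Theta_0$, and start indices $i(h)<h$.
> Let $\nu_1$ be uniform on $\Theta_0$. For $t=1,\dots,T$:
>
> 1. Set $Q_t=\mathbb E_{\theta\sim\nu_t}P_\theta$. Let $\pi^{\rm dis}$ maximize $\mathbb E_{\theta\sim\nu_t}\|P_\theta-Q_t\|_\pi$.
> 2. Compute test policies $\rho_0,\dots,\rho_H$ from $\nu_t$ by Proposition C.1.
> 3. Let $\mu_0$ be the empty policy. For $h=1,\dots,H-1$, set $I_h=(\mu_{i(h)},i(h),h)$. Choose $\theta_h\in\Theta_0$ minimizing $D_{I_h}(P_{\theta_h},Q_t)$, and let $\mu_h$ be its covering policy on $I_h$.
> 4. Set $\pi_h^{\exp}=\mu_{h-1}\circ\big(\tfrac12\rho_{h-1}+\tfrac12\mathrm{Unif}\circ\rho_h\big)$. Play $\pi_t=\tfrac12\pi^{\rm dis}+\tfrac1{2H}\sum_{h=1}^H\pi_h^{\exp}$ and receive $\tau^t$.
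> 5. With $g_{\theta\theta'}=\operatorname{sign}(P_\theta-P_{\theta'})$, set
> $$\ell_t(\theta)=\mathbb E_{\theta'\sim\nu_t}\Big[g_{\theta\theta'}(\tau^t)-\tfrac12\mathbb E_\theta^{\pi_t}g_{\theta\theta'}-\tfrac12\mathbb E_{\theta'}^{\pi_t}g_{\theta\theta'}\Big],\qquad \nu_{t+1}(\theta)\propto\nu_t(\theta)\,e^{\sqrt{L/(2T)}\,\ell_t(\theta)}.$$
>
> **Output:** $\bar Q=\frac1T\sum_tQ_t$.

### 4.2 The characterization

Throughout, $C$ and $c$ denote positive absolute constants.

**Theorem 8 (C-stability is necessary and sufficient).** Let $\Theta$ be any $\sigma$-explorable class of dimension $d$.

(a) *Necessity.* $N(\sigma/3)\ge\Lambda_{\sf C}/2$.

(b) *Sufficiency.* $N(\varepsilon)\le T$ whenever
$$T\ \ge\ C\,\frac{d^{10}A^2H^2\Lambda_{\sf C}^4\,L}{\sigma^2\varepsilon^2}.$$

(c) *Model estimation.* For every true model $\theta^\star\in\Theta$, Algorithm 1 with $i(h)=0$ satisfies
$$\mathbb E\|\bar Q-P_{\theta^\star}\|_\Pi\ \le\ C\,\frac{d^5AH\Lambda_{\sf C}^2}{\sigma}\Big(\sqrt{L/T}+\kappa\Big).$$

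Suppose that $d$, $A$, $1/\sigma$ and $L/\log T$ are polynomial in $H$. Then a sequence of classes is learnable with $\mathrm{poly}(H,1/\varepsilon)$ episodes exactly when $\Lambda_{\sf C}$ is polynomial in $H$. Equivalently, such a class is hard only if it contains a lock in the sense of (3).

The two directions together have further consequences for explorable classes.

- **Weak control implies full identification.** Any sample-efficient learner that reaches the single accuracy $\sigma/3$ implies a sample-efficient learner for the entire model. The latter converges at rate $T^{-1/2}$ and tolerates corruption.
- **Knowing the observable law saves at most a polynomial.** Part (a) holds even if the learner is given a model $\theta_0$ and is promised that $D_I(P_{\theta^\star},P_{\theta_0})\le1/T$.

### 4.3 Classes without explorability

The *task on a window* $I=(\mu,i,h)$ is the task at step $h$, with all policies restricted to $\Pi_I$. Let $\Gamma$ be the infimum of the numbers $G$ such that every window has algorithms with expected suboptimality at most $G\kappa+o(1)$ as $T\to\infty$, uniformly over instances and adversaries.

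**Theorem 9 (Robust learning of arbitrary classes).** Every class of dimension $d$ satisfies
$$\Lambda_{\sf loc}\ \le\ \Gamma\ \le\ \bar\Gamma:=C\,d^4AH\,(9d^2\Lambda_{\sf loc})^{\lceil\log_2(H+1)\rceil}.$$
For the upper bound, take $i(h)$ to be $h$ minus the largest power of two dividing $h$. Algorithm 1 then has expected suboptimality, and expected estimation error in $\|\cdot\|_\Pi$, at most $\bar\Gamma(\sqrt{L/T}+\kappa)$.

Hence, for polynomial $d$ and $A$, the constant $\Gamma$ is quasi-polynomial in $H$ if and only if $\Lambda_{\sf loc}$ is.

## 5 Limits of the characterization

The first result shows that Theorem 8(b) needs its dependence on $\sigma$, and that the exponent in Theorem 9 has the right order.

**Theorem 10.** Let $H\ge C$ and $(\log H)^C\le\Lambda\le\exp(H^{1/3})$. There is a class of POMDPs with latent rewards and $O(\log H)$ states, actions and observations such that
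$$\Lambda_{\sf loc}\le\Lambda,\qquad \min\{N(1/3),\Gamma\}\ge\Lambda^{c\log H}.$$

One might also hope for a condition that can be checked from the transition kernels. A *local class* is given by finite state, action and observation sets, an initial distribution, an emission matrix, and a finite list of transition kernels, all with rational entries. Its members at horizon $H$ use an arbitrary kernel from the list at each step.

**Theorem 11.** No algorithm decides, given a local class with latent rewards, which of the following holds, even when promised that one does:

1. for every $H$, the class is $\frac14$-explorable with $\Lambda_{\sf C}\le16$, so that $N(\varepsilon)\le\mathrm{poly}(H,1/\varepsilon)$;
2. $N(1/3)\ge\exp(\Omega(H^{1/3}))$.

## 6 Overview of techniques

Necessity follows by running a learner on $\theta_0$ with $f=0$. Its average policy must cover every model that looks like $\theta_0$, or it would miss a reward in one of them.

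Sufficiency faces a circularity. We need the observable law to choose a covering policy, and we need covering policies and tests to learn the observable law. The proof has three steps.

**Step 1: Agreement creates low rank.** The mixture $Q_t$ can have exponential rank. Playing $\pi^{\rm dis}$ ensures that, for each fixed policy, a random model is close to $Q_t$. This alone does not identify the truth, as the lock shows. It does force every $(d+1)\times(d+1)$ submatrix of $Q_t$ to be nearly singular. We deduce that at most $d$ tests approximately span all tests of $Q_t$ (Proposition C.1).

**Step 2: Coverage transfers the tests.** The data certify these tests for the true model under the policies $\mu_j$. Coverage extends the certificate to all policies. A telescoping sum, in the spirit of the error decomposition of Chen et al. (2022), then shows that covers at steps before $h$ give the observable law through step $h$ (Proposition C.2).

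**Step 3: The observable law gives the next cover.** C-stability supplies a cover at step $h$ with an additive error, and explorability removes that error. The induction therefore keeps the same constant at every step. Without explorability the errors do multiply, but splitting the horizon dyadically limits this to $\lceil\log_2H\rceil$ rounds (Proposition C.3).

## 7 Conclusion

For explorable low-rank classes, sample-efficient learning is possible exactly when models that look alike can be explored alike. We have not optimized the powers of $d$ and $\Lambda_{\sf C}$. Our result for non-explorable classes is weaker, since it is quasi-polynomial and its converse concerns robust learners. A polynomial characterization for those classes remains open, and by Theorem 10 it would need a different parameter.

## Appendix A. Technical tools

Every compact set in a finite-dimensional space contains a *barycentric spanner*. This is a basis of its span in which every member of the set has coordinates in $[-1,1]$. A basis of maximal determinant has this property, by Cramer's rule.

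**Lemma A.1 (Decoupling).** Let $P$ have rank at most $d$ at step $h$, and let $(w_\tau)$ be functions of the remaining trajectory. Then
$$\sum_\tau\pi(\tau)|P(\tau,w_\tau)|\le d\max_{\tau'}\|P(\cdot,w_{\tau'})\|_\pi .$$

*Proof.* Take a barycentric spanner $P(\cdot,w_1),\dots,P(\cdot,w_r)$ of the vectors $P(\cdot,w_{\tau'})$, with $r\le d$. Then $|P(\tau,w_\tau)|\le\sum_k|P(\tau,w_k)|$. Sum against $\pi$. ∎

**Lemma A.2 (Online estimation).** Let $\theta^\circ\in\Theta_0$ satisfy $\|P_{\theta^\circ}-P_{\theta^\star}\|_\Pi\le1/T$, and put $\xi_t=\mathbb E_{\theta\sim\nu_t}\|P_\theta-P_{\theta^\circ}\|_{\pi_t}$. Then
$$\mathbb E\Big[\frac1T\sum_t\xi_t\Big]\le8\sqrt{L/T}+4\kappa .$$

*Proof.* Let $\gamma=\sqrt{L/(2T)}$. We have $|\ell_t|\le2$, and antisymmetry gives $\mathbb E_{\nu_t}\ell_t=0$. By Hoeffding's lemma, each normalizing constant in the update is at most $e^{2\gamma^2}$. Since $\nu_{T+1}(\theta^\circ)\le1$,
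$$\sum_t\ell_t(\theta^\circ)\le L/\gamma+2\gamma T=2\sqrt{2LT}.$$
If $\tau^t$ were drawn from $\theta^\circ$, the conditional mean of $\ell_t(\theta^\circ)$ would be $\xi_t/2$. Drawing it from $\theta^\star$ changes this mean by at most $1/T$. Replacing an episode changes $\ell_t$ by at most $2$. Taking expectations proves the claim. ∎

**Lemma A.3 (Change of measure).** Fix a window $I$, an algorithm using $T$ episodes, and a process $P_0$. Let the *reference* be $P_0$ with a fair sign $Y$. Let $\pi_0\in\Pi_I$ be the expected average of the policies played against the reference.

For an instance $(\theta,f)$, put $V=\max_{\pi\in\Pi_I}\mathbb E_\theta^\pi|f|$. Let $p$ be the larger of the two total variation distances, under $\pi_0$, between a reference episode and an episode of $(\theta,\pm f)$. Then:

1. $2p\le\mathbb E_\theta^{\pi_0}|f|+D_I(P_\theta,P_0)$.
2. If $V>2\varepsilon$ and the algorithm is $\varepsilon$-optimal with probability $3/4$ on both instances, then $4Tp\ge1$.
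3. If its expected suboptimality is at most $G\kappa+r$ against every adversary, then $V\le2Gp+2r$.

*Proof.* Part 1 is the triangle inequality through $(\theta,0)$.

A policy with guess $g(\tau_h)$ has value $\frac12\pm\frac12\mathbb E[gf]$ on $(\theta,\pm f)$. So its two suboptimalities sum to $V$.

For part 2, couple each run with the reference run until they first differ. The one-episode distance is linear in the policy, so each transcript law is within $Tp$ of the reference law. No policy is $\varepsilon$-optimal for both instances, so their transcript laws are at distance at least $1/2$.

For part 3, let the adversary use a maximal coupling to turn every episode into a reference episode. Then $\kappa\le p$, and the output has the same law on both instances. Add the two guarantees. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 5

Fix $I=(\mu,i,h)$ and $\theta_0$. If $h-i\le2m$, then $\mu\circ\mathrm{Unif}$ covers with constant $A^{2m}$. Otherwise put $j=h-m$, and let $\bar\Pi$ be the set of policies on the first $j$ steps that begin with $\mu$.

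Among the probes $u$ dominated by a member of $\bar\Pi$, choose $u_1,\dots,u_r$ so that the vectors $P_{\theta_0}(u_k,\cdot)$ form a barycentric spanner. Here $r\le d$, and $|u_k|\le\pi_k\in\bar\Pi$. For histories $\tau$ compatible with $\mu$, write
$$P_{\theta_0}(\tau,\cdot)=\sum_kc_k(\tau)P_{\theta_0}(u_k,\cdot).$$
The spanner property for the probe $\pi\cdot\operatorname{sign}c_k$ gives $\sum_\tau\pi(\tau)|c_k(\tau)|\le1$ for all $\pi\in\bar\Pi$. Define
$$\pi_0=\tfrac12\,\mu\circ\mathrm{Unif}+\tfrac1{2r}\sum_k\pi_k\circ\mathrm{Unif}.$$

Fix $\theta$ and $f\in\mathcal F_h^\theta$. Write $a=\mathbb E_\theta^{\pi_0}|f|$ and $D=D_I(P_\theta,P_{\theta_0})$. For each $m$-step continuation $\omega$, the number $P_\theta(\omega\mid\tau)f(\tau\omega)$ is a linear function $x[\omega]$ of the state $x=b(\tau)$. The seminorm $n(x)=\max_{\pi'}\sum_\omega\pi'(\omega)|x[\omega]|$ satisfies
$$n(x)\le|x|,\qquad \mathbb E_\theta^{\pi}n(b(\tau))\le A^m\,\mathbb E_\theta^{\pi\circ\mathrm{Unif}}|f|\quad(\pi\in\bar\Pi).$$

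Put $x(\tau)=P_\theta(\tau)b(\tau)$, $x(u)=\sum_\tau u(\tau)x(\tau)$, and $z(\tau)=x(\tau)-\sum_kc_k(\tau)x(u_k)$. For $\pi\in\Pi_I$,
$$\mathbb E_\theta^\pi|f|\le\sum_kn(x(u_k))+\sum_\tau\pi(\tau)\,n(Fz(\tau))+\sum_\tau\pi(\tau)\,n\big(z(\tau)-Fz(\tau)\big).$$

- The first term is at most $2dA^ma$.
- With $X=P_\theta-P_{\theta_0}$, the signed future of $z(\tau)$ is $X(\tau,\cdot)-\sum_kc_k(\tau)X(u_k,\cdot)$. By condition 1, the second term is at most $M(d+1)D$.
- By condition 2, every reachable state satisfies $n(b-Fb)\le2MA^ma$. The vectors $\pi(\tau)z(\tau)$ are combinations of such states, with total absolute weight at most $d+1$. So the third term is at most $2(d+1)MA^ma$.

The sum is at most $6dMA^m(a+D)$. ∎

### B.2 Proof for Example 7

Let $\pi_x\in\Pi_I$ maximize the probability of $x_h=x$ in $\theta_0$ and take a uniform last action. Let $\pi_0$ be the average of these policies. For any $\theta$ and $\pi\in\Pi_I$, we have $\Pr_\theta^\pi(x)\le\Pr_\theta^{\pi_x}(x)+D$, where $D=D_I(P_\theta,P_{\theta_0})$.

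Put $y_x=\max_{z,a}|y(x,z,a)|$. On an announcement, $f$ equals $y(x_h,z_h,a_h)$. Hence $\mathbb E_\theta^{\pi_x}|f|\ge(\gamma/A)\Pr_\theta^{\pi_x}(x)\,y_x$, and
$$\mathbb E_\theta^\pi|f|\le\sum_x{\Pr}_\theta^\pi(x)\,y_x\le\frac{|\mathcal X|A}{\gamma}\,\mathbb E_\theta^{\pi_0}|f|+|\mathcal X|D .$$
Similarly, $\|f\|_\theta\ge p\gamma y_x$ for every reachable $x$, which gives explorability. ∎

## Appendix C. Structural properties of mixtures

Let $\nu$ be a finitely supported distribution on models of dimension $d$. Put
$$Q=\mathbb E_\nu P_\theta,\qquad \delta=\max_\pi\mathbb E_\nu\|P_\theta-Q\|_\pi,\qquad \eta=28d^4\delta .$$

### C.1 Extracting tests

**Proposition C.1.** For each $h$ there are a policy $\rho_h$ on the steps after $h$ and a linear map $s_h$ with the following properties. Every test $v$ satisfies $|s_hv|\le d\rho_h$. Every policy $\pi$ and every family of tests $(v_\tau)$ satisfy
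$$\sum_\tau\pi(\tau)\,|Q(\tau,v_\tau-s_hv_\tau)|\le\eta.\tag{4}$$

*Proof.* If $\delta=0$, then $Q$ has rank at most $d$, and a barycentric spanner of the vectors $Q(\cdot,v)$ gives the claim. So let $\zeta=5d^2\delta>0$.

*Step 1: one test at a time.* Choose $0\le r\le d+1$, probes $u_1,\dots,u_r$ and tests $v_1,\dots,v_r$ to maximize $\zeta^{-r}|\det G|$, where $G=[Q(u_k,v_l)]$. The empty determinant is one, so $G$ is invertible. Comparing with the minors of size $r-1$ shows that all entries of $G^{-1}$ are at most $1/\zeta$ in absolute value.

Suppose $r=d+1$. Each $G_\theta=[P_\theta(u_k,v_l)]$ then has a null vector $z\ne0$, and $z=G^{-1}(G-G_\theta)z$. Hence $\sum_{k,l}|G-G_\theta|_{kl}\ge\zeta$. But the mean of this sum is at most $(d+1)^2\delta<\zeta$. So $r\le d$.

Define $s_hv=\sum_lc_lv_l$ with $c=G^{-1}[Q(u_k,v)]_k$. For a test $v$, Cramer's rule and maximality give $|c_l|\le1$. Let $\rho_h$ be the average of policies dominating $v_1,\dots,v_r$, or any policy if $r=0$. Then $|s_hv|\le d\rho_h$.

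Bordering $G$ with a probe $u$ and a test $v$ multiplies its determinant by $Q(u,v-s_hv)$. Maximality therefore gives $|Q(u,v-s_hv)|\le\zeta$. Choosing the signs of $u$, we obtain
$$\|Q(\cdot,v-s_hv)\|_\pi\le\zeta\quad\text{for all }\pi.\tag{5}$$

*Step 2: tests that depend on the history.* Put $w_\tau=v_\tau-s_hv_\tau$, so that $w_\tau/(d+1)$ is a test. Let $Z$ be the left side of (4), and assume $Z>0$. Draw $\theta\sim\nu$. Independently draw histories $\tau^0,\dots,\tau^d$, each with probabilities $\pi(\tau)|Q(\tau,w_\tau)|/Z$. The matrix
$$K_{kl}=\frac{P_\theta(\tau^k,w_{\tau^l})}{Q(\tau^k,w_{\tau^k})}$$
is singular, so $\sum_{k,l}|K_{kl}-\mathbf 1_{k=l}|\ge1$. On the diagonal,
$$\mathbb E|K_{kk}-1|\le\frac1Z\,\mathbb E_\nu\sum_\tau\pi(\tau)|(P_\theta-Q)(\tau,w_\tau)|\le\frac{(d+1)\delta}{Z}.$$
Off the diagonal, condition on $\tau^l$ and use (5) to get
$$\mathbb E|K_{kl}|\le\frac1Z\,\mathbb E\|P_\theta(\cdot,w_{\tau^l})\|_\pi\le\frac{\zeta+(d+1)\delta}{Z}.$$
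In both bounds the dominating policy does not depend on $\theta$, so the definition of $\delta$ applies. Summing gives $Z\le(d+1)^2(\zeta+(d+1)\delta)\le28d^4\delta$. ∎

For the rest of this appendix, fix one round of Algorithm 1, with $\nu=\nu_t$, and a model $\theta^\circ\in\Theta_0$. Write
$$P=P_{\theta^\circ},\qquad\Delta=P-Q,\qquad e_j=\|\Delta\|_{\pi_j^{\exp}} .$$
The choice of $\theta_h$ and the triangle inequality give
$$D_{I_h}(P,P_{\theta_h})\le2D_{I_h}(P,Q).\tag{6}$$

### C.2 From covers to the observable law

**Proposition C.2.** Suppose that $\|P(\cdot,w)\|_\pi\le M\|P(\cdot,w)\|_{\mu_j}$ for all $j<h$, all policies $\pi$ on $j$ steps, and all functions $w$ of the steps after $j$. Then every policy $\pi$ on $h$ steps satisfies
$$\|\Delta\|_\pi\le2dM\Big(H\eta+dA\sum_{j=1}^He_j\Big).$$

*Proof.* Let $\Psi(\tau_h\omega)=\pi(\tau_h)\operatorname{sign}(\Delta(\tau_h))\rho_h(\omega)$. Writing $X(\Psi)=\sum_{\tau_H}X(\tau_H)\Psi(\tau_H)$, we have $\Delta(\Psi)=\|\Delta\|_\pi$. For each $j\le h$, factor $\Psi(\tau_j\omega)=\pi(\tau_j)v_{\tau_j}(\omega)$, where $v_{\tau_j}$ is a test.

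Put $t_j=s_j$ for $0<j<h$. At the two ends, put $t_hv=v$ and $t_0v=Q(v)\rho_0$. In all cases $|t_jv_{\tau_j}|\le d\rho_j$, and (4) holds with $t_j$ in place of $s_j$. Define
$$W_j=\sum_{\tau_j}\pi(\tau_j)P(\tau_j,t_jv_{\tau_j}).$$
Then $W_0=Q(\Psi)$ and $W_h=P(\Psi)$. Also $W_j-W_{j-1}=\sum_\tau\pi(\tau)P(\tau,w_\tau)$, where $\tau$ has length $j-1$ and
$$w_\tau(o,a,\omega)=\pi(a\mid\tau,o)\,(t_jv_{\tau oa})(\omega)-(t_{j-1}v_\tau)(o,a,\omega).$$

Fix $\tau$, and regard $w_\tau$ as a fixed function of the steps after $j-1$. Since $|w_\tau|\le dA\,(\mathrm{Unif}\circ\rho_j)+d\rho_{j-1}$,
$$\|\Delta(\cdot,w_\tau)\|_{\mu_{j-1}}\le2dAe_j .$$
Next, $v_\tau(o,a,\omega)=\pi(a\mid\tau,o)v_{\tau oa}(\omega)$, so
$$w_\tau=(v_\tau-t_{j-1}v_\tau)-\pi(a\mid\tau,o)(v_{\tau oa}-t_jv_{\tau oa}).$$
Apply (4) at step $j-1$ with policy $\mu_{j-1}$, and at step $j$ with policy $\mu_{j-1}\circ\pi(\cdot\mid\tau,\cdot)$. This gives $\|Q(\cdot,w_\tau)\|_{\mu_{j-1}}\le2\eta$.

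By the hypothesis and Lemma A.1, $|W_j-W_{j-1}|\le dM(2\eta+2dAe_j)$. Sum over $j$. ∎

### C.3 The dyadic recursion

**Proposition C.3.** With the start indices of Theorem 9,
$$\|\Delta\|_\Pi\le(9d^2\Lambda_{\sf loc})^{\lceil\log_2H\rceil}\max\{\eta,\,2A\max_je_j\}.$$

*Proof.* Let $E(i,j)=\max_\pi\|\Delta\|_{\mu_i\circ\pi\circ\rho_j}$, where $\pi$ controls steps $i+1,\dots,j$ and may depend on the whole history. Then $E(0,H)=\|\Delta\|_\Pi$ and $E(j-1,j)\le2Ae_j$.

Let $i$ be a multiple of $2^k$, and let $j=\min\{i+2^k,H\}$ and $h=i+2^{k-1}$. If $h\ge j$, the interval already belongs to level $k-1$. Otherwise $i(h)=i$, and it suffices to prove
$$E(i,j)\le9d^2\Lambda_{\sf loc}\,\bar E,\qquad \bar E=\max\{E(i,h),E(h,j),\eta\}.\tag{7}$$

Write $E(i,j)=\sum_\tau\bar\pi(\tau)\Delta(\tau,v_\tau)$. Here $\bar\pi\in\Pi_{I_h}$, and each $v_\tau$ is a test at step $h$ dominated by a policy that ends with $\rho_j$. With $w_\tau=v_\tau-s_hv_\tau$,
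$$\Delta(\tau,v_\tau)=P(\tau,w_\tau)-Q(\tau,w_\tau)+\Delta(\tau,s_hv_\tau).$$
Lemma A.1 and (4) give
$$E(i,j)\le d\max_\tau\|P(\cdot,w_\tau)\|_{\bar\pi}+\eta+dE(i,h).$$
Since $w_\tau/(d+1)$ is a test, (1), (2) and (6) give
$$\|P(\cdot,w_\tau)\|_{\bar\pi}\le\Lambda_{\sf loc}\big(\|P(\cdot,w_\tau)\|_{\mu_h}+2(d+1)E(i,h)\big).$$
Finally, write $P=Q+\Delta$ and use $\mu_h\in\Pi_{I_h}$ to get
$$\|P(\cdot,w_\tau)\|_{\mu_h}\le\eta+E(h,j)+dE(i,h).$$
Together these yield $E(i,j)\le\big(d\Lambda_{\sf loc}(3d+4)+d+1\big)\bar E$, which implies (7). ∎

## Appendix D. Proofs of Theorems 8 and 9

### D.1 Necessity

*Theorem 8(a).* Fix a prefix window $I$ and a model $\theta_0$. Apply Lemma A.3 with $P_0=P_{\theta_0}$ and $T=N(\sigma/3)$. The resulting policy $\pi_0$ does not depend on $(\theta,f)$. If $\|f\|_\theta\ge\sigma$, parts 1 and 2 of the lemma give
$$\|f\|_\theta\le1\le2T\big(\mathbb E_\theta^{\pi_0}|f|+D_I(P_\theta,P_{\theta_0})\big).$$
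If $0<\|f\|_\theta<\sigma$, then $tf\in\mathcal F_h^\theta$ for $t=\sigma/\|f\|_\theta>1$. Apply the same bound to $tf$ and divide by $t$. Hence $\Lambda_{\sf C}\le2T$.

When $D_I(P_\theta,P_{\theta_0})>1/T$ the bound is trivial. This proves the remark about the promise in Section 4.2.

*Lower bound in Theorem 9.* Fix any window, a model $\theta_0$, and $G>\Gamma$. Parts 1 and 3 of Lemma A.3 give, for each $T$, a policy satisfying (2) with constant $G$ and an additive $o(1)$. A limit point of these policies satisfies (2) exactly. The instance $(\theta_0,1)$ shows that $G\ge1$, so $\Lambda_I\le G$. ∎

### D.2 Model estimation

Take $\theta^\circ$ as in Lemma A.2. Linearity of $\|\cdot\|_\pi$ in $\pi$, the triangle inequality and Jensen's inequality give, in round $t$,
$$\delta\le4\xi_t,\qquad \eta\le112d^4\xi_t,\qquad \sum_je_j\le2H\xi_t.\tag{8}$$

*Theorem 8(c).* Write $\Lambda=\Lambda_{\sf C}$ and $B=456\,d^5AH\Lambda\xi_t$. Suppose first that $B\le\sigma/(4\Lambda)$. We prove by induction on $j<H$ that
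$$\|f\|_{\theta^\circ}\le2\Lambda\,\mathbb E_{\theta^\circ}^{\mu_j}|f|\qquad\text{for all }f\in\operatorname{span}\mathcal F_j^{\theta^\circ}.\tag{9}$$

This is trivial for $j=0$. Suppose it holds for all $j<h$. Every function of the remaining trajectory is a multiple of a test. So by (1), Proposition C.2 applies with $M=2\Lambda$. Together with (8), it gives $D_{I_h}(P,Q_t)\le B$. By (6), $D_{I_h}(P,P_{\theta_h})\le\sigma/(2\Lambda)$.

Now rescale a nonzero $f\in\operatorname{span}\mathcal F_h^{\theta^\circ}$ so that $\|f\|_{\theta^\circ}=\sigma$. By explorability it lies in $\mathcal F_h^{\theta^\circ}$. So (2) gives
$$\sigma\le\Lambda\,\mathbb E_{\theta^\circ}^{\mu_h}|f|+\sigma/2 .$$
This is (9) at step $h$.

Applying Proposition C.2 at $h=H$ gives $\|P-Q_t\|_\Pi\le B$. If instead $B>\sigma/(4\Lambda)$, then $\|P-Q_t\|_\Pi\le2<8\Lambda B/\sigma$. So $\|P-Q_t\|_\Pi\le8\Lambda B/\sigma$ in every round. Average over $t$, apply Lemma A.2, and add the net error $1/T$.

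*Estimation bound in Theorem 9.* Proposition C.3 and (8) give
$$\|P-Q_t\|_\Pi\le112\,d^4AH\,(9d^2\Lambda_{\sf loc})^{\lceil\log_2H\rceil}\xi_t .$$
Conclude in the same way. ∎

### D.3 From estimation to the reward tasks

View an instance $(\theta,f)$ at step $h$ as a process of horizon $h+1$ whose last observation is $Y$. Give it the families $\mathcal F_j^\theta$ for $j\le h$, and the constants in $[-1,1]$ at step $h+1$.

A backup from the last step has the form $\alpha+\beta f$ with $|\alpha|+|\beta|\le1$, so it lies in $\mathcal F_h^\theta$. The instances therefore form a class of dimension $d$, which is $\sigma$-explorable if $\Theta$ is. Windows that end by step $h$ keep their constants $\Lambda_I$. Windows that end at step $h+1$ have $\Lambda_I=1$.

For the task on a window $(\mu,i,h)$, also merge $(\tau_i,o_{i+1})$, generated under $\mu$, into a single first observation. Every window of the resulting class that ends before $Y$ is a window of $\Theta$. So $\Lambda_{\sf loc}$ does not increase.

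Run Algorithm 1 on this class, and return the policy and guess that are optimal for $\bar Q$. Their suboptimality is at most the estimation error in $\|\cdot\|_\Pi$. This proves the upper bound in Theorem 9. With Markov's inequality, it also proves Theorem 8(b). ∎

## Appendix E. Proofs for Section 5

### E.1 Proof of Theorem 10

Let $k=\lfloor\frac12\log_2(H-1)\rfloor$, $n=2^k$ and $\lambda=\Lambda^{1/4}$. For large $C$, we have $\lambda\ge4$ and $2^n\ge\lambda^k$.

**Construction.** Consider the complete binary tree of depth $k$, and write $|J|$ for the depth of a node $J$. A *descent* from a node moves left with probability $1/\lambda$ and right otherwise, until it reaches a leaf. Let $\phi(J)$ be the probability that a descent from the root visits $J$.

The $\ell$-th leaf from the left is *finished* after step $t$ if $t\ge\ell n$. A node is *ripe* if all its leaves are finished, and *fresh* if none is. The *frontier* consists of the maximal ripe nodes and the maximal fresh nodes. Either the frontier is the root alone, or its nodes hang off a path from the root, with ripe nodes as left children and fresh nodes as right children.

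The latent state after step $t$ is a frontier node (coded by its kind and depth), a dead state, or a report $r\in\{0,\dots,k\}$. The initial state is the root. A report emits its index, and every other state emits a blank. Each model is indexed by a password in $\{0,1\}^H$. The actions at step $t$ are as follows.

- **Bit $0$ or $1$.** If it equals the $t$-th password bit and the state is a node, run a descent from that node. Move to the new frontier node containing the resulting leaf. Otherwise die.
- **Measure.** A ripe node of depth $r$ moves to report $r$. Every other state dies.
- **Inject $r$**, for $0\le r\le k$. From any state, move with probability $\lambda^{-r}$ to the fresh node of depth $r$ in the new frontier, if there is one. Otherwise die.
- **Erase.** Die.

Thus $S\le3k+4$ and $A=k+5$.

**The class is C-stable.** We verify Proposition 5 with $m=2$. For a fresh frontier node $K$, let $R(K)$ be the deepest ripe frontier node of depth at most $|K|$. Put $c_K=\phi(K)/\phi(R(K))$. If there is no such node, the terms involving $R(K)$ are zero.

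Either $K$ and $R(K)$ are siblings, or the path from the parent of $R(K)$ to $K$ goes right, then left $|K|-|R(K)|-1$ times, then right. In both cases
$$c_K\le\lambda^{2+|R(K)|-|K|}.$$
Write $\mathbf e_s$ for the point mass at $s$. For ripe $R$, define $F\mathbf e_R=\mathbf e_R+\sum_{K:R(K)=R}c_K\mathbf e_K$. Let $F$ fix the reports and vanish on all other states. Observing, measuring and observing again separates all report and ripe coordinates. Hence $\|Fx\|_1\le(1+k\lambda^2)|x|_2$, which is condition 1.

For condition 2, consider a reachable belief $b$. Its restriction to nodes is either zero, or $\lambda^{-|J|}$ times the law of the frontier node containing the end of a descent from $J$. Here $J$ is the last injected node, or the root. We claim that
$$|b(K)-c_Kb(R(K))|\le\lambda^{2-|K|}.\tag{10}$$
Since $J$ was once a maximal fresh node, it either contains $K$ or is disjoint from $K$. There are three cases.

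- If $J$ contains both $K$ and $R(K)$, the difference is zero.
- If $J$ contains $K$ but not $R(K)$, the second term vanishes. The path from $J$ to $K$ goes left except at its last move, so $b(K)\le\lambda^{1-|K|}$.
- If $J$ is disjoint from $K$, then $b(K)=0$. Also $b(R(K))$ vanishes unless $J$ lies inside $R(K)$, in which case it is at most $\lambda^{-|R(K)|}$.

This proves (10). The belief after injecting $K$ is $\lambda^{-|K|}\mathbf e_K+(1-\lambda^{-|K|})\mathbf e_{\rm dead}$. So $b-Fb$ is a combination of the beliefs produced by the inject and erase actions, with coefficients at most $1+k\lambda^2$ in absolute value. A uniform last action produces each of these beliefs with probability $1/A$.

Both conditions therefore hold with $M=2kA\lambda^2$. Since $d=SA$, we get $\Lambda_{\sf loc}=O(k^6\lambda^2)\le\Lambda$.

**The class is hard.** Take $h=n2^k+1$, and let $y$ indicate the ripe root. Playing the password shows that $\|f\|_\theta=1$. Generate $Y$ from the latent state, with mean $\pm y(s_h)$. Unless a ripe node is visited, the episode consists of blanks and a fair sign.

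Fix an action sequence and draw the password uniformly. A move from a fresh node to a ripe node can occur only at a step $\ell n$, through a descent that ends at leaf $\ell$. There are two ways for this to happen.

- The last injection, or the start, was at least $n$ steps earlier. Then $n$ bits must be right, which has probability at most $2^{-n}$.
- The last injection was later. Then leaf $\ell$ must be the leftmost leaf of the injected node $J$, and the probability is at most $\lambda^{-|J|}\lambda^{-(k-|J|)}=\lambda^{-k}$.

So a ripe node is visited with probability at most $(2/\lambda)^k$.

Apply Lemma A.3 with the blank process as reference. Against the reference, the actions of $\pi_0$ are independent of the password. Hence some password has $p\le(2/\lambda)^k$. Parts 2 and 3 give $\min\{N(1/3),\Gamma\}\ge\frac14(\lambda/2)^k\ge\Lambda^{c\log H}$. ∎

### E.2 Proof of Theorem 11

We use the following theorem (Condon and Lipton, 1989; Madani et al., 2003). Given a probabilistic finite automaton with rational entries, it is undecidable whether some word is accepted with probability at least $2/3$ (YES), or every word is accepted with probability at most $1/3$ (NO), under the promise that one of these holds.

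**Amplification.** We use Freivalds' (1981) race. The new automaton reads a sequence of blocks, each a nonempty list of words, and runs the old automaton independently on each word. At the first block whose verdicts are unanimous, it adopts that verdict. If there is no such block, it rejects.

If the old automaton accepts every word with probability at most $1/2$, so does the new one. If the old automaton accepts a word with probability $q$, then $M$ blocks of $n$ copies of that word are rejected with probability at most
$$\big((1-q)/q\big)^n+\exp(-Mq^n).$$

Apply the construction twice. In the YES case, first take $n=\lceil\log_2(2\ell)\rceil$ and $M=\lceil n(3/2)^n\rceil$. This gives words of length $O(\ell)$ with rejection probability at most $1/\ell$. Then take $n=M=\ell$. This gives words of length $O(\ell^3)$ with rejection probability $e^{-\Omega(\ell)}$. In the NO case, all acceptance probabilities remain at most $1/2$.

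**The local class.** There are two actions. Each kernel is labelled by a password bit, together with either a letter or the symbol *go*.

In the first phase, the latent state runs the amplified automaton on the letters. Actions are ignored and observations are blank. The first *go* starts the second phase, in a state marked *good*. This state is *hidden* if the automaton accepts. Otherwise it is *hidden* or *shown* with equal probability.

In the second phase, an action that differs from the password bit turns *good* into *bad* permanently. Shown states display good or bad, and hidden states emit a blank.

**The NO case.** Shown and hidden each have probability at least $1/4$. In the first phase, rewards depend on the history only through the last action. In the second phase, the state is a function of the history, and each reachable state can be reached with probability at least $1/4$. So the class is $\frac14$-explorable.

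Fix $h$ and $\theta_0$. Suppose $\theta$ differs from $\theta_0$, before step $h$, in the start of the second phase or in a second-phase password bit. Then, under some policy, some observation has probability at least $1/4$ in one model and zero in the other. So $D_I\ge1/2$, and (2) holds with constant $2$.

For the remaining models, let $\pi_0$ follow the password of $\theta_0$ or violate it, with equal probability, and take a uniform last action. In the first phase this covers with constant $2$. In the second phase it visits every reachable pair $(s_h,a_h)$ with probability at least $1/16$. Hence $\Lambda_{\sf C}\le16$, and Theorem 8(b) applies.

**The YES case.** Use a word of length at most $H/2$ with rejection probability $\exp(-\Omega(H^{1/3}))$, followed by *go* and a uniform password. Let $y$ indicate *good* at step $H$, so that $\|f\|_\theta=1$.

An episode consists of blanks and a fair sign unless the state is shown or the whole password is matched. For any fixed action sequence, this exception has probability $\exp(-\Omega(H^{1/3}))$. Lemma A.3 with the blank reference gives $N(1/3)\ge\exp(\Omega(H^{1/3}))$. ∎
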